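# The Minimal Excitation for Adaptive Linear Regression under Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regressors are chosen adaptively, least squares is consistent if the smallest eigenvalue of the Gram matrix grows faster than $\log t$. This is the Lai–Wei condition, and the same logarithm sets the size of confidence ellipsoids in linear bandits. This paper determines how much excitation is needed when any estimator may be used. For bounded regressors in dimension $d\ge3$ and every symmetric log-concave noise, the threshold is an explicit function $\Psi(t)$ of the noise law. It has order $\log t$ exactly when the Fisher information is finite. It has order $\log\log t$ for triangular noise, and it is bounded for uniform and truncated Gaussian noise. A single estimator attains the threshold without knowing the noise law, and no estimator improves on it even if it knows both the law and the sampling rule. The minimax squared error in the Gram norm has order $d\,\Psi(T)$.

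## I. Introduction

Linear bandits, dynamic pricing and adaptive control all estimate a parameter $\theta_*\in\mathbb R^d$ from observations
$$y_t=x_t^\top\theta_*+\eta_t,$$
where $x_t$ depends on earlier observations. A good policy eventually settles on a few actions, so the smallest eigenvalue of $V_t=\sum_{s\le t}x_sx_s^\top$ grows slowly. Since exploration is costly, it is important to know how slowly it may grow before consistent estimation becomes impossible [1, Sec. 7.3].

For least squares, the answer is classical. If the regressors are fixed in advance, $\lambda_{\min}(V_t)\to\infty$ suffices [2]. For bounded adaptive regressors, Lai and Wei [3] proved that $\lambda_{\min}(V_t)/\log t\to\infty$ suffices, and that least squares can fail when this ratio has a finite limit. The corresponding finite-sample bound is $\|\hat\theta_t-\theta_*\|_{V_t}^2=O(d\log t)$ for sub-Gaussian noise [4].

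However, least squares ignores the shape of the noise. When the noise density has a sharp edge, as it does for rounding errors, other estimators converge much faster. This leaves open whether the logarithm is a cost of adaptivity under every noise law and, if not, what replaces it.

**Our Contributions.** We answer this question for all symmetric log-concave noise laws.

- We give an estimator with $\|\hat\theta_t-\theta_*\|_{V_t}^2=O(d\,\Psi(t))$ at all times and under every adaptive design. It is not told the noise law (Theorem 1).
- We give a necessary and sufficient condition on the growth of $\lambda_{\min}(V_t)$ for consistent estimation (Theorem 2), and we prove that the order $d\,\Psi(T)$ is optimal (Theorem 3).
- For bounded noise with sufficiently sharp edges, we show that set membership estimation (SME), which is a linear program, needs only $\lambda_{\min}(V_t)\to\infty$ (Proposition 1).

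The estimator tests each scale of prediction error separately, so a good fit at fine scales cannot offset a bad fit at coarse scales. The lower bound uses a design that repeatedly reflects a nuisance parameter about its maximum likelihood estimate. Reflections create excitation while leaving the law of the data almost unchanged.

**Related Work.** The closest lower bounds are those of Khamaru et al. [5] and Lattimore [6], who showed that adaptivity has a cost for every estimator under Gaussian noise. Yao and Zhang [7] study the excitation required by the stochastic gradient algorithm.

Convergence rates for SME are usually proved under persistent excitation, in which $\lambda_{\min}(V_t)$ grows linearly [8]–[10]. Xu and Li [11] dispense with this condition in a bandit setting and bound the cumulative width of the membership sets by $O(d^3\log(dT))$. Proposition 1 uses their approach of bounding the conditional probability that an observation cuts the set.

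For independent samples, the role of the Hellinger distance in irregular location problems is classical [12], and adaptation to unknown symmetric noise is studied in [13], [14]. Our tests are betting martingales, as in [15]. To our knowledge, the dependence of the excitation threshold on the Hellinger distance between shifts of the noise is new.

## II. Problem Formulation

### A. Adaptive Linear Regression

A *design* is a rule that selects $x_t$ from past observations and independent randomness. It does not know $\theta_*$. An *estimator* maps the first $t$ observations to a point $\hat\theta_t$. We write $\|u\|_V^2=u^\top Vu$.

**Definition 1 (Sufficient excitation).** A positive sequence $(b_t)$ is *sufficient* if the following holds. Whenever a design satisfies $\lambda_{\min}(V_t)\ge b_t$ for all large $t$, almost surely under every $\theta_*$, there is an estimator that converges to $\theta_*$ in probability under every $\theta_*$. The estimator may depend on the design and the noise law.

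### B. Assumptions

**Assumption 1 (Boundedness).** $\|\theta_*\|_\infty\le1$, and $\|x_t\|_1\le1$ for all $t$.

**Assumption 2 (Noise).** Each $\eta_t$ is independent of $x_t$ and the past, and has the same even, log-concave density $f$.

Throughout, $c$ and $C$ denote positive constants that depend only on $f$ and may change between occurrences.

### C. The Excitation Function

Let $h(r)=\int(\sqrt{f(y+r)}-\sqrt{f(y)})^2dy$. Define
$$w_k=\frac{4^{-k}}{h(2^{-k})},\qquad \Psi(t)=\sum_{k=0}^{\lceil\log_2t\rceil}w_k .$$
The autocorrelation of $\sqrt f$ is even and log-concave, so $h$ is nondecreasing on $[0,\infty)$. The triangle inequality gives $h(2r)\le4h(r)$, so $w_k$ is nonincreasing. In particular,
$$\Psi(t)\asymp 1+\int_{1/t}^1\frac{r\,dr}{h(r)},\qquad \Psi(t^2)\le2\Psi(t).$$

**Example 1 (Regular noise).** We have $w_k\to4/I(f)$, where $I(f)=4\int((\sqrt f)')^2$ is the Fisher information, taken to be infinite unless $\sqrt f$ has a square-integrable weak derivative. Thus $\Psi(t)\asymp\log t$ if and only if $I(f)<\infty$. This covers Gaussian, Laplace and logistic noise.

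**Example 2 (Noise with edges).** Let $f(y)\propto(1-y^2)^\alpha$ on $[-1,1]$, with $\alpha\ge0$. Splitting the integral at distance $r$ from the edges gives $h(r)\asymp r^{1+\alpha}+r^2\int_r^1s^{\alpha-2}ds$ for small $r$.

| Edge exponent | Other laws of this type | $h(r)$ | $\Psi(t)$ |
|---|---|---|---|
| $0\le\alpha<1$ | truncated Gaussian ($\alpha=0$) | $r^{1+\alpha}$ | $1$ |
| $\alpha=1$ | triangular | $r^2\log(1/r)$ | $\log\log t$ |
| $\alpha>1$ | sum of three uniforms | $r^2$ | $\log t$ |

## III. Estimator Design & Guarantees

### A. Our Estimator Design

The estimator looks for a parameter whose residuals pass a family of symmetry tests. To avoid dependence on $f$, the tests use step functions in place of a score function.

A *staircase* is a sequence $0=q_0,q_1,\dots,q_n$ in which $q_j$ is a nonnegative integer multiple of $2^{-j-1}$. It defines an odd nondecreasing function and a cost:
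$$\psi(y)=\operatorname{sign}(y)\max\{2^j:q_j<|y|\},\qquad \ell(\psi)=1+\sum_{j=1}^n\big(2+2^{j+1}|q_j-q_{j-1}|\big),$$
with $\psi(0)=0$. Let $\phi_r$ denote $r\psi$ clipped to $[-1,1]$.

Let $G_k$ be the centers of the $2^{(k+1)d}$ cubes of side $2^{1-k}$ that partition $[-2,2]^d$. A *test* $\tau=(i,k,v,\psi)$ consists of integers $i\ge1$ and $k\ge0$, a point $v\in G_k$, and a staircase. Its cost is
$$L(\tau)=i+k+1+\log|G_k|+\ell(\psi).$$
Since $\sum_{m\in\mathbb Z}e^{-2-|m|}<1/2$, we have $\sum_\tau e^{-L(\tau)}\le1$.

With $r_s=|x_s^\top v|/2$ and $\chi_s=\operatorname{sign}(x_s^\top v)$, the evidence of $\tau$ against $\theta$ is
$$B_t^\tau(\theta)=\prod_{s\le t:\ r_s\ge2^{-k}}\Big(1+2^{-i}\phi_{r_s}\big(\chi_s(y_s-x_s^\top\theta)\big)\Big).$$

> **Algorithm 1 (Multiscale residual testing).** At time $t$, output a minimizer $\hat\theta_t$ over $[-1,1]^d$ of
> $$\Gamma_t(\theta)=\sup_\tau\ \max_{s\le t}\ \big(\log B_s^\tau(\theta)-L(\tau)\big)_+ .$$

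**Remark 1.** Only the finitely many tests with $L(\tau)\le t$ can contribute. Hence $\Gamma_t$ is constant on the faces of a finite hyperplane arrangement, and a minimizer can be selected measurably. We do not claim that Algorithm 1 is computationally efficient.

### B. Guarantees

The three theorems hold under Assumptions 1 and 2.

**Theorem 1 (Error bound).** *For every design and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat\theta_t-\theta_*\|_{V_s}^2\le C\big(d\,\Psi(s)+\log(1/\delta)\big)\qquad\text{for all }t\ge s\ge1 .$$
*Consequently, $\hat\theta_t\to\theta_*$ almost surely on the event $\{\limsup_t\lambda_{\min}(V_t)/\Psi(t)=\infty\}$.*

**Theorem 2 (Minimal excitation).** *For $d\ge3$, the sequence $(b_t)$ is sufficient if and only if $\limsup_t b_t/\Psi(t)=\infty$.*

**Theorem 3 (Minimax risk).** *For $d\ge3$ and $T\ge d^2$, there is a design under which every estimator satisfies*
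$$\sup_{\theta_*}\mathbb E\|\hat\theta_T-\theta_*\|_{V_T}^2\ge c\,d\,\Psi(T).$$
*Algorithm 1 has risk at most $C\,d\,\Psi(T)$ under every design.*

**On the Dependence on $T$.** Every divergent sequence is sufficient if and only if
$$\int_0^1\frac{r\,dr}{h(r)}<\infty .$$
For these noise laws, the fixed-design condition $\lambda_{\min}(V_t)\to\infty$ remains sufficient under arbitrary feedback. Infinite Fisher information alone is not enough, as triangular noise shows.

**Comparison with Existing Lower Bounds.** For Gaussian noise, Theorem 3 has the logarithmic order found in [5]. For triangular noise, a residual outside the support refutes a parameter outright. Our construction handles such laws by comparing two mixtures of parameters whose predictions stay close even near the edges.

**Relation with Set Membership Estimation.** For noise with sharp edges and a known bound, a linear program already avoids the logarithm. The next result replaces Assumption 2 by a condition on the edges alone.

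**Proposition 1.** *Let $0<\beta<2$, $\|x_t\|_2\le1$ and $|\eta_t|\le\eta_{\max}$. Suppose that, given $x_t$ and the past, each of the events $\{\pm\eta_t>\eta_{\max}-\epsilon\}$ has probability at least $c_0\epsilon^\beta$ for all $\epsilon\in(0,1]$. Fix $r,\delta\in(0,1)$. With probability at least $1-\delta$, the set*
$$\Theta_t=\{\theta:|y_s-x_s^\top\theta|\le\eta_{\max}\text{ for all }s\le t\}$$
*lies within Euclidean distance $r$ of $\theta_*$ at every time $t$ with*
$$\lambda_{\min}(V_t)>\frac{C_\beta\,(d+\log(1/\delta))}{c_0r^\beta},$$
*where $C_\beta$ depends only on $\beta$.*

For $\beta=1$, this corresponds to the rate $d/\lambda_{\min}(V_t)$. The restriction $\beta<2$ cannot be removed, by Theorem 2 applied to triangular noise.

## IV. Proof of Theorem 1

The proof has three steps.

1. Find an inexpensive staircase that detects shifts at all scales.
2. Bound the prediction errors above each scale.
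3. Sum over the scales.

**Step 1: A staircase adapted to the noise.**

**Lemma 1.** *For every $k\ge0$, there is a staircase $\psi_k$ with $\ell(\psi_k)\le C(k+1)$ such that, for every $r\in[2^{-k},1]$, the variable $\xi=\phi_r(\eta+r)$ satisfies*
$$\mathbb E\xi\ge c\,h(r),\qquad \mathbb E\xi^2\le C\,\mathbb E\xi .$$

The proof is in Appendix A. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we can fix $i$, depending only on $f$, such that
$$\mathbb E(1+2^{-i}\xi)^{-1}\le e^{-c\,h(r)}.\tag{1}$$
Let $\tau(k,v)=(i,k,v,\psi_k)$. Its cost $L_k$ is at most $Cd(k+1)$.

**Step 2: One bound for each scale.** By symmetry of the noise, each $B_t^\tau(\theta_*)$ is a nonnegative martingale. Ville's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$\Gamma_t(\theta_*)\le\log(2/\delta)\quad\text{for all }t.\tag{2}$$

For the test $\tau(k,v)$, define
$$\underline B_s=\prod_{l\le s:\ r_l\ge2^{-k}}\big(1+2^{-i}\phi_{r_l}(\chi_l\eta_l+r_l)\big),\qquad H_s=\sum_{l\le s:\ r_l\ge2^{-k}}h(r_l).$$
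By (1), $e^{cH_s}/\underline B_s$ is a supermartingale. Hence, with probability at least $1-\delta/2$,
$$cH_s\le\log\underline B_s+L_k+\log(2/\delta)\quad\text{for all }k,v,s.\tag{3}$$

Assume (2) and (3), and fix $s\le t$. Put $u=\theta_*-\hat\theta_t$. For each $k$, choose $v\in G_k$ with $\|u-v\|_\infty\le2^{-k}$. If $r_l\ge2^{-k}$, then
$$\chi_lx_l^\top u\ge2r_l-2^{-k}\ge r_l .$$
The residual of $\hat\theta_t$ is $\eta_l+x_l^\top u$, and $\phi_r$ is nondecreasing. Therefore $\underline B_s\le B_s^{\tau(k,v)}(\hat\theta_t)$. Since $\Gamma_t(\hat\theta_t)\le\Gamma_t(\theta_*)$, we obtain $cH_s\le2L_k+2\log(2/\delta)$.

Let $n_j$ count the rounds $l\le s$ with $2^{2-j}\le|x_l^\top u|<2^{3-j}$. For $j\le k$, each such round has $r_l\ge2^{-j}$. Thus
$$\sum_{j\le k}n_jh(2^{-j})\le C\big(d(k+1)+\log(1/\delta)\big)\quad\text{for every }k.\tag{4}$$

**Step 3: Summation over the scales.** Let $K=\lceil\log_2s\rceil$. Since $|x_l^\top u|\le2$,
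$$\|u\|_{V_s}^2\le64\sum_{j\le K}w_j\,n_jh(2^{-j})+16s4^{-K}.$$
The weights $w_j$ are nonincreasing. Summation by parts and (4) therefore bound the sum by $C(d\,\Psi(s)+w_0\log(1/\delta))$. This proves the error bound.

For consistency, divide the bound by $\lambda_{\min}(V_s)$, let $t\to\infty$, and take the infimum over $s$. Finally let $\delta\to0$. ∎

## V. Proof of Theorems 2 and 3

Theorem 1 gives the "if" part of Theorem 2. Integrating its tail bound gives the upper bound in Theorem 3. Both lower bounds follow from the next proposition.

**Proposition 2.** *Suppose that $\Psi$ is unbounded. There is $c_*=c_*(f)>0$ with the following property. For every $M\ge1$, there are a design in dimension three, a time $T_0$, and two priors, supported on $\{\theta_3=0\}$ and $\{\theta_3=1/M\}$ respectively, whose data laws $P_0,P_1$ satisfy:*

1. *The total variation distance between $P_0$ and $P_1$ is at most $0.1$ at every finite time.*
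2. *$P_0\big(\lambda_{\min}(V_t)\ge c_*M^2\Psi(t)\text{ for all }t\ge T_0\big)\ge0.8$.*

We proceed in four steps.

1. Construct the design.
2. Show that the two data laws are close.
3. Bound the excitation from below.
4. Deduce the theorems.

Constants in this section do not depend on $M$ or on the index $k_0$ introduced below.

**Step 1: The reflection design.** If $f$ had a jump, then $h(r)\ge cr$ for small $r$, and $\Psi$ would be bounded. So $f$ is continuous and, being log-concave, absolutely continuous.

Let $g$ be the right derivative of $-\log f$, extended by $\pm\infty$ where $f=0$. Let $g_A$ be $g$ clipped to $[-A,A]$. Define the truncated Fisher information
$$J(A)=\mathbb E[g(\eta)g_A(\eta)]=\int f\,dg_A .$$
It is positive, finite, nondecreasing and concave for $A>0$. Put $e_k=1/J(2^k)$ and $S_K=\sum_{k=0}^Ke_k$. Then $e_{k+1}\le e_k\le2e_{k+1}$ and $e_k/S_k\le1/(k+1)$.

Call $k\ge2$ *regular* if
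$$J(2^k)-J(2^k/k^2)\le k^{-0.9}J(2^k).$$

**Lemma 2.** *We have $e_k\ge cw_k$, and hence $S_K\to\infty$. Moreover, the sum of $e_k/S_k$ over the irregular $k$ is finite.*

The proof is in Appendix B. Set
$$\rho_k=k^{-0.4}2^{-k},\qquad \varepsilon_k=k^{-0.55},\qquad t_k=\lceil k^{0.82}4^ke_k\rceil,\qquad Q_k=t_k/e_k .$$
For large $k$, we have $3/2\le t_{k+1}/t_k\le5$ and $k^{0.02}\le Q_k\rho_k^2\le2k^{0.02}$.

Fix a large $k_0$, depending on $f$ and $M$. Epoch $k_0$ consists of the rounds up to $t_{k_0}$. For $k>k_0$, epoch $k$ consists of the rounds in $(t_{k-1},t_k]$.

Let $a$ be uniform on $I=[-\frac1{12M},\frac1{12M}]$. The two priors are the laws of
$$\theta^0(a)=(3a,0,0),\qquad\theta^1(a)=(0,3a,1/M).$$
The design keeps a state $(o,\gamma)$, initially $(1,0)$, and plays
$$x_t=(1/3,\ o/3,\ M\gamma).$$
The mean response is $a$ under $\theta^0(a)$, and $oa+\gamma$ under $\theta^1(a)$.

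At the end of epoch $k$, form the concave function $\Lambda_k(z)=\sum_{t\le t_k}\log f(y_t-z)$. If $\Lambda_k\equiv-\infty$, the state is unchanged. Otherwise, let $\hat a_k$ be its smallest maximizer and $I_k=[\hat a_k-\rho_k,\hat a_k+\rho_k]$. The design *reflects*, replacing $(o,\gamma)$ by $(-o,2\hat a_k-\gamma)$, exactly when both conditions below hold.

- **(R1)** $\Lambda_k$ is finite on $I_k$, and $|\Lambda_k'(\hat a_k+r)+Q_kr|\le\varepsilon_k/\rho_k$ for almost every $|r|\le\rho_k$.
- **(R2)** $I_k\subseteq I$ and $|2\hat a_k-\gamma|\le1/(3M)$.

Condition (R2) keeps $\|x_t\|_1\le1$. Let $R_k(z)=2\hat a_k-z$ if a reflection occurs at $k$, and $R_k(z)=z$ otherwise. Under the second prior, the mean response is transformed by $R_k$ after epoch $k$.

**Step 2: The two laws are close.** We work under the joint law of $a$ and the data given by the first prior, so that $y_t=a+\eta_t$. Let $\pi_k$ be the posterior of $a$ at time $t_k$. Its density on $I$ is proportional to $e^{\Lambda_k}$.

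Suppose a reflection occurs at $k$. Integrating (R1) gives
$$|\Lambda_k(\hat a_k+r)-\Lambda_k(\hat a_k)+Q_kr^2/2|\le\varepsilon_k\qquad(|r|\le\rho_k).\tag{5}$$
Thus the integral of $e^{\Lambda_k-\Lambda_k(\hat a_k)}$ over $I$ is at least $cQ_k^{-1/2}$. By concavity, its integral over $\{|z-\hat a_k|>\rho_k/10\}$ is at most $C\rho_ke^{-Q_k\rho_k^2/200}$. For large $k_0$, it follows that
$$\pi_k\big(|a-\hat a_k|>\rho_k/10\big)\le k^{-4}.\tag{6}$$

Let $\mathcal G$ be the event that $|a-\hat a_k|\le\rho_k/10$ at every reflection and that $a$ is at distance at least $\rho_{k_0}$ from the endpoints of $I$. By (6), $P_0(\mathcal G)\ge0.95$ for large $k_0$. Let $\mathcal G_K\supseteq\mathcal G$ impose the first requirement only for $k\le K$.

If a reflection occurs at $k$, set $\varphi_k=\Lambda_k\circ R_k-\Lambda_k$ on $I_k$, and extend it continuously by constants outside $I_k$. Otherwise set $\varphi_k=0$. By (R1), $\varphi_k$ is bounded by $2\varepsilon_k$ and is $(2\varepsilon_k/\rho_k)$-Lipschitz. Define
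$$W_{k_0-1}=0,\qquad W_k=\varphi_k+W_{k-1}\circ R_k .$$
Then $|W_k|\le2k$. Since $\varepsilon_k/\rho_k$ grows geometrically, $W_k$ is $(C\varepsilon_k/\rho_k)$-Lipschitz.

*Likelihood comparison.* Fix the data up to time $t_K$, and let $p_0,p_1$ be their densities. For $a\in\mathbb R$, put $a_{K+1}=a$ and $a_k=R_k(a_{k+1})$. Each $R_k$ is an involution. Hence the mean response in epoch $k$ under $\theta^1(a_{k_0})$ is $a_k$. The map $a\mapsto a_{k_0}$ preserves Lebesgue measure.

A reflection increases the distance of a point from $a$ by at most $2|\hat a_k-a|$. Also $\rho_{k+1}\le\rho_k/2$. On $\mathcal G_K$, we therefore have $|a_{k+1}-a|\le\rho_k/5$ and $|a_{k_0}-a|\le2\rho_{k_0}/5$. In particular, $a_{k_0}\in I$, and $a_{k+1}\in I_k$ at every reflection. Thus
$$e^{\Lambda_k(a_k)}=e^{\varphi_k(a_{k+1})}e^{\Lambda_k(a_{k+1})}.$$
Applying this identity after each epoch shows that the likelihood of $\theta^1(a_{k_0})$ is $e^{W_K(a)+\Lambda_K(a)}$. Consequently,
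$$\min(p_0,p_1)\ge\frac1{|I|}\int_I\mathbf 1_{\mathcal G_K}\min(1,e^{W_K(a)})\,e^{\Lambda_K(a)}\,da .$$
Integrating over the data gives
$$\mathrm{TV}(P_0,P_1)\le0.05+\mathbb E|W_K(a)|.\tag{7}$$

*Cancellation.* Although $\sum\varepsilon_k$ diverges, only the squares accumulate. At a reflection, the increment
$$\Delta=W_k-W_{k-1}=\varphi_k+W_{k-1}\circ R_k-W_{k-1}$$
is odd about $\hat a_k$. Both $\Delta$ and $W_{k-1}-W_{k-1}(\hat a_k)$ are bounded by $C\varepsilon_k$ on $I_k$, and by $4k$ everywhere.

By (5), the posterior densities at mirror points of $I_k$ differ by a factor of at most $e^{2\varepsilon_k}$. Together with (6), this gives $|\int\Delta\,d\pi_k|\le C\varepsilon_k^2$. Now expand
$$W_k^2-W_{k-1}^2=2W_{k-1}(\hat a_k)\Delta+2\big(W_{k-1}-W_{k-1}(\hat a_k)\big)\Delta+\Delta^2 .$$
Using (6) again, and $|W_{k-1}(\hat a_k)|\le\int|W_{k-1}|\,d\pi_k+C$, we get
$$\int(W_k^2-W_{k-1}^2)\,d\pi_k\le C\varepsilon_k^2\Big(1+\int W_{k-1}^2\,d\pi_k\Big).$$
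Without a reflection, the left side is zero. Taking expectations and iterating yields
$$1+\mathbb EW_K(a)^2\le\exp\Big(C\sum_{k\ge k_0}k^{-1.1}\Big).$$
For large $k_0$, the right side of (7) is therefore at most $0.1$ for every $K$. This proves the first part of Proposition 2.

**Step 3: The design is exciting.** Define
$$U_k(r)=\sum_{t\le t_k}g_{2^k}(\eta_t-r).$$
For regular $k$, let $\mathcal N_k$ be the event that

- **(a)** $|g(\eta_t-r)|\le2^k$ for all $t\le t_k$ and $|r|\le2\rho_k$;
- **(b)** $|U_k(r)-U_k(0)+Q_kr|\le\varepsilon_k/(2\rho_k)$ for all $|r|\le2\rho_k$;
- **(c)** $|U_k(0)|\le Q_k\rho_k/2$.

For irregular $k$, let $\mathcal N_k$ be empty.

**Lemma 3.** *For large regular $k$, we have $\mathbb P(\mathcal N_k^c)\le Ck^{-0.02}$ and $\mathbb E\,g_{2^k}(\eta)^2\ge J(2^k)/2$.*

The proof is in Appendix C. On $\mathcal N_k$, we have $\Lambda_k'(a+r)=U_k(r)$ for almost every $|r|\le2\rho_k$. Concavity then gives
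$$\Big|\hat a_k-a-\frac{U_k(0)}{Q_k}\Big|\le\frac{\varepsilon_k}{2\rho_kQ_k}=o(Q_k^{-1/2}).\tag{8}$$
In particular, $|\hat a_k-a|\le\rho_k$, and (R1) holds.

On $\mathcal G\cap\mathcal N_k$ with $k>k_0$, condition (R2) also holds. Indeed, $I_k\subseteq I$ because $2\rho_k\le\rho_{k_0}$. The composition of the earlier reflections and the proposed one is an isometry that moves $a$ by at most $3\rho_{k_0}$. Its value at zero is $2\hat a_k-\gamma$, so
$$|2\hat a_k-\gamma|\le2|a|+3\rho_{k_0}\le1/(3M).$$

Suppose $k+1$ is large and regular. Given the noise up to time $t_k$, the variable $U_{k+1}(0)$ is a constant plus a symmetric sum of variance $\sigma^2\ge Q_{k+1}/6$. Its terms are bounded by $2^{k+1}\le\sigma$, so its fourth moment is at most $4\sigma^4$. By the Paley–Zygmund inequality and symmetry, the event
$$\mathcal A_k=\Big\{\Big|\frac{U_{k+1}(0)}{Q_{k+1}}-\frac{U_k(0)}{Q_k}\Big|\ge cQ_k^{-1/2}\Big\}$$
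has conditional probability at least $1/16$.

Lemmas 2 and 3 imply that $\sum_k(e_k/S_k)\mathbf 1_{\mathcal N_k^c}<\infty$ almost surely. The martingale
$$\sum_k\frac{e_k}{S_k}\Big(\mathbf 1_{\mathcal A_k}-\mathbb P(\mathcal A_k\mid\eta_1,\dots,\eta_{t_k})\Big)$$
is bounded in $L^2$, so it converges almost surely. Let $\mathcal K$ be the set of $k>k_0$ for which $\mathcal N_k\cap\mathcal N_{k+1}\cap\mathcal A_k$ occurs. Kronecker's lemma and $e_k\le2e_{k+1}$ give, almost surely,
$$\sum_{k\in\mathcal K,\ k\le K}e_k\ge S_K/20\quad\text{for all large }K.\tag{9}$$

On $\mathcal G$, each $k\in\mathcal K$ produces reflections at both $k$ and $k+1$. The regressors in epochs $k$ and $k+2$ then differ only in their third coordinate, by $2M(\hat a_{k+1}-\hat a_k)$. By (8), this difference has magnitude at least $cMQ_k^{-1/2}$.

Both epochs have at least $t_k/3$ rounds. Together they therefore contribute at least $cM^2e_ku_3^2$ to $u^\top Vu$. Each epoch is counted at most twice, so (9) gives
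$$u^\top V_{t_{K+2}}u\ge cM^2S_K\,u_3^2 .$$

This handles unit vectors with $|u_3|\ge1/10$. For any other unit vector, one of the two values of $o$ makes $|x_t^\top u|\ge1/4$ whenever it is used. By (9), some $k\in\mathcal K$ lies in $[cS_K,K]$. Epochs $k$ and $k+1$ use opposite values of $o$, and their lengths are exponential in $k$. Hence $\lambda_{\min}(V_{t_{K+2}})\ge cM^2S_K$ for all large $K$.

Finally, $\log t_{K+3}\le CK$. Monotonicity of $w_k$ and Lemma 2 give $\Psi(t_{K+3})\le CS_K$. Thus $\liminf_t\lambda_{\min}(V_t)/\Psi(t)\ge cM^2$ almost surely on $\mathcal G$. Choosing $c_*=c/2$ and a large $T_0$ completes the proof of Proposition 2. ∎

**Step 4: Deducing the theorems.** Let $\mathcal E_t$ be the event that the excitation bound in Proposition 2 holds at all times from $T_0$ to $t$. Every estimator, including a randomized one, satisfies
$$P_0\Big(\mathcal E_t,\ \hat\theta_{t,3}\ge\frac1{2M}\Big)+P_1\Big(\mathcal E_t,\ \hat\theta_{t,3}<\frac1{2M}\Big)\ge0.7.\tag{10}$$

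*Theorem 2.* Suppose $b_t=O(\Psi(t))$. If $\Psi$ is bounded, observe each coordinate $\lceil\sup_tb_t\rceil$ times and then play $x_t=0$. Sufficiently close parameters have nonsingular data laws, so no estimator is consistent.

If $\Psi$ is unbounded, run the reflection design on the first three coordinates in odd rounds. In even rounds, cycle through the remaining coordinate vectors, or play zero if $d=3$. Both priors set the remaining coordinates of $\theta_*$ to zero. If the excitation bound ever fails, switch permanently to cycling through all coordinate vectors.

For large $M$, this design has $\lambda_{\min}(V_t)\ge b_t$ eventually on every sample path. Inequality (10) still applies, since it concerns only paths without a switch. A consistent estimator would make both of its terms tend to zero by dominated convergence, which is a contradiction.

*Theorem 3.* Form $m=\lfloor d/3\rfloor$ blocks of three coordinates, and give each block $n=\lfloor T/m\rfloor\ge\sqrt T$ rounds. Play zero in any remaining rounds.

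Suppose $\Psi$ is unbounded and $n\ge T_0$, where $M=1$. Run the reflection design in each block, and select one of the two priors by an independent fair coin for each block. From the viewpoint of one block, the others supply only independent randomness. By (10), each block contributes at least $(0.7/8)c_*\Psi(n)$ to the Bayes risk. Since $\Psi(T)\le2\Psi(n)$, the bound follows.

In the remaining cases, $\Psi(T)\le C$. Observe each coordinate once and use the uniform prior on $[-1,1]^d$. Each coordinate has the same positive expected posterior variance, so the Bayes risk is at least $cd$. ∎

## VI. Conclusion

This paper determines the excitation needed for consistent estimation from bounded adaptive regressors, for every symmetric log-concave noise law and every $d\ge3$. The Lai–Wei logarithm is the correct order exactly when the Fisher information is finite. Three questions remain: 1) the threshold in dimension two, since the reflection design uses three coordinates; 2) whether an efficient estimator attains Theorem 1 without knowing the noise law; and 3) the threshold for unbounded regressors or for noise that is not log-concave.

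## Appendix

Appendices A, B and C prove Lemmas 1, 2 and 3. Appendix D proves Proposition 1.

### A. Proof of Lemma 1

Let $\bar F(y)=\mathbb P(\eta>y)$, and let $y_*\le\infty$ be the right endpoint of the support. By log-concavity, the hazard rate $\zeta=f/\bar F$ is continuous, positive and nondecreasing on $[0,y_*)$.

*Hellinger distance and hazard rate.* For $y\in[0,y_*)$, monotonicity of $\zeta$ and of $f$ gives
$$\frac{f(y+r)}{f(y)}\ge\frac{\bar F(y+r)}{\bar F(y)}\ge1-r\zeta(y).$$
Hence $(\sqrt{f(y)}-\sqrt{f(y+r)})^2\le f(y)\min(1,r\zeta(y))^2$. The region $y\le-r$ is symmetric. The region $-r<y<0$ contributes at most $r(\sqrt{f(0)}-\sqrt{f(r)})^2\le Cr^2$. Therefore
$$h(r)\le\mathbb E\min(1,r\zeta(|\eta|))^2+Cr^2.\tag{11}$$

*Construction.* For $j\ge1$, let $z_j=\inf\{y\in[0,y_*):\zeta(y)\ge2^j\}$, with $\inf\emptyset=\infty$. Keep the indices $j\le k$ with $\bar F(z_j)\ge4^{-k}$. They form an initial segment. Obtain $q_j$ by rounding $z_j$ up to a multiple of $2^{-j-1}$.

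If $z_j>0$, then $\zeta(z_j)=2^j$, so
$$\bar F(q_j)\ge\bar F(z_j)-2^{-j-1}f(z_j)=\bar F(z_j)/2.\tag{12}$$
If $z_j=0$, then $q_j=0$ and the same conclusion holds. For kept $j\ge2$,
$$2^{j-1}(z_j-z_{j-1})\le\int_{z_{j-1}}^{z_j}\zeta=\log\frac{\bar F(z_{j-1})}{\bar F(z_j)} .$$
These terms sum to at most $k\log4$. Rounding adds a constant per index, and the index $j=1$ costs at most $C$. Thus $\ell(\psi_k)\le C(k+1)$.

*Moments.* Write $\phi=\phi_r$, and let $d\phi$ be its jump measure on $[0,\infty)$, with mass $\phi(0+)$ at zero. Put $m(p)=\bar F(p-r)-\bar F(p+r)$. By symmetry,
$$\mathbb E\xi=\int m\,d\phi .$$
At every jump $p$, we have $p<y_*$ and $\psi_k(p+)\le\max(1,\zeta(p))\le C\zeta(p)$. Since $m(p)\ge\bar F(p)(1-e^{-r\zeta(p)})$, it follows that $\bar F(p)\phi(p+)\le Cm(p)$.

Also $\mathbb P(|\eta+r|>p)\le m(p)+2\bar F(p)$ and $d(\phi^2)\le2\phi(p+)\,d\phi$. Therefore
$$\mathbb E\xi^2\le C\,\mathbb E\xi,\qquad\mathbb E\phi(\eta)^2\le C\,\mathbb E\xi.\tag{13}$$

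It remains to bound $h(r)$ by $C\,\mathbb E\phi(\eta)^2$. Pointwise,
$$\min(1,r\zeta)^2\le4r^2+4\sum_{j\ge1:\ r2^j\le1}r^24^j\,\mathbf 1\{\zeta\ge2^j\}.$$
Every index in this sum is at most $k$. By (12) and a geometric sum, the kept indices contribute at most $C\,\mathbb E\phi(\eta)^2$ in expectation. The others contribute at most $C4^{-k}\le Cr^2$. Since $\phi(\eta)^2\ge r^2$ almost surely, (11) and (13) finish the proof. ∎

### B. Proof of Lemma 2

Let $y\ge0$ with $f(y)>0$, and let $z\in[y,y+r/2]$. Log-concavity gives $f(y+r)/f(y)\le e^{-rg(z)/2}$. Hence
$$\begin{aligned}
(\sqrt{f(y)}-\sqrt{f(y+r)})^2&\ge\frac{f(y)-f(y+r)}4\Big(1-\frac{f(y+r)}{f(y)}\Big)\\
&\ge c\int_y^{y+r/2}\min(1,rg(z))\,g(z)f(z)\,dz,
\end{aligned}$$
where $gf=0$ off the support. Integrating over $y\ge0$ yields
$$h(r)\ge cr^2\int_{r/2}^\infty g_{1/r}\,gf .$$
For small $r$, the omitted integral over $[0,r/2]$ is at most $C$. Also $h(r)\ge cr^2$ for $r\le1$. Thus $r^2J(1/r)\le Ch(r)$ for small $r$, which proves $e_k\ge cw_k$.

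The indices with $J(2^k)>k^2$ have summable $e_k$. Consider the other irregular indices in a range $[N,2N)$, with $N$ large. For each such $k$, the nondecreasing function $s\mapsto\log J(2^s)$ increases by at least $(2N)^{-0.9}$ on $[k-2\log_2k,k]$.

These intervals overlap at most $C\log N$ times. The total increase of the function from $0$ to the last of them is at most $C\log N$. Hence there are at most $CN^{0.9}\log^2N$ such indices. Each has $e_k/S_k\le1/N$, and summing over dyadic $N$ proves the claim. ∎

### C. Proof of Lemma 3

Write $A=2^k$, $A_0=A/k^2$, $\kappa=k^{-0.9}$, $J=J(A)$ and $n=t_k$, and drop the subscript $k$ elsewhere. Recall that $A\rho=k^{-0.4}$ and $Q=nJ$. Regularity gives
$$A\,\mathbb E\big[|g(\eta)|;\,|g(\eta)|>A\big]\le2\big(J(A)-J(A_0)\big)\le2\kappa J.\tag{14}$$
In particular, $\mathbb Eg_A(\eta)^2\ge(1-2\kappa)J\ge J/2$.

*Condition (a).* Let $y_A=\inf\{y>0:g(y)>A\}$. If $y_A=\infty$, condition (a) always holds. Otherwise, (14) gives
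$$f(y_A)=\int_{y_A}^\infty gf\le\kappa J/A .$$
Moreover, $\mathbb P(\eta>y_A)\le f(y_A)/A$, and
$$f(y+r)\le e^{A|r|}f(y)\qquad(|y|\le y_A,\ r\in\mathbb R).\tag{15}$$
Thus $\mathbb P(|\eta|\ge y_A-2\rho)\le C\kappa J/A^2$. By a union bound, (a) fails with probability at most $C\kappa Q/A^2\le Ck^{-0.08}$.

*Condition (b).* Put $D=g_A(\eta+2\rho)-g_A(\eta-2\rho)$. Both $g_{A_0}$ and $g_A-g_{A_0}$ are nondecreasing, and their Stieltjes measures are supported in $[-y_A,y_A]$. Inequality (15) also holds when $y_A=\infty$. For either function $G$, it gives
$$\mathbb E[G(\eta+2\rho)-G(\eta-2\rho)]=\int\mathbb P(|\eta-y|\le2\rho)\,dG(y)\le C\rho\int f\,dG .$$
The two functions are bounded by $A_0$ and $A$, and their integrals $\int f\,dG$ are at most $J$ and $\kappa J$, respectively. Therefore
$$\mathbb ED^2\le C\rho(A_0+A\kappa)J\le Ck^{-1.3}J.\tag{16}$$

Let $\mu(r)=\mathbb Eg_A(\eta-r)$. Since $f'=-gf$ is integrable, $\mu'(r)=-\mathbb E[g_A(\eta-r)g(\eta)]$. For $|r|\le2\rho$, the Cauchy–Schwarz inequality, (14) and (16) give
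$$|\mu'(r)+J|\le\mathbb E[D\,|g(\eta)|]\le\sqrt{J\,\mathbb ED^2}+4\kappa J\le Ck^{-0.65}J .$$

Take a grid of spacing $\rho/k$ in $[-2\rho,2\rho]$. Each summand of $U(r)-U(0)$ is dominated by a copy of $D$. Symmetrization and the maximal inequality for finitely many Rademacher sums show that the expected maximum of the centered process on this grid is at most $C\sqrt{n\,\mathbb ED^2\log k}$.

Since $U$ is monotone, passing from the grid to the interval adds at most $Q\rho/k$. Altogether,
$$\begin{aligned}
\rho\,\mathbb E\sup_{|r|\le2\rho}|U(r)-U(0)+Qr|&\le CQ\rho^2(k^{-0.65}+k^{-1})+C\sqrt{Q\rho^2k^{-1.3}\log k}\\
&\le Ck^{-0.63}.
\end{aligned}$$
By Markov's inequality, (b) fails with probability at most $Ck^{-0.08}$.

*Condition (c).* The variable $U(0)$ has mean zero and variance at most $Q$. By Chebyshev's inequality, (c) fails with probability at most $4/(Q\rho^2)\le4k^{-0.02}$. ∎

### D. Proof of Proposition 1

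For $k\ge1$, take a $2^{-k}$-net $N_k$ of the Euclidean unit sphere with $|N_k|\le(3\cdot2^k)^d$. For $v\in N_k$, call round $s$ *active* if $|x_s^\top v|\ge2^{1-k}$. Call an active round a *cut* if
$$\operatorname{sign}(x_s^\top v)\,\eta_s>\eta_{\max}-r2^{-k}.$$
Each active round is a cut with conditional probability at least $c_0r^\beta2^{-k\beta}$. By a union bound, with probability at least $1-\delta$, for every $k$ and $v\in N_k$, the number of active rounds before the first cut is at most
$$m_k=\frac{2^{k\beta}\log(2^k|N_k|/\delta)}{c_0r^\beta}.$$

Suppose $\Theta_t$ contains a point at distance more than $r$ from $\theta_*$. It is convex and contains $\theta_*$, so it contains $\theta_*-ru$ for some unit vector $u$. Choose $v\in N_k$ within $2^{-k}$ of $u$.

In an active round, $\operatorname{sign}(x_s^\top v)\,x_s^\top u\ge2^{-k}$. A cut would give $|\eta_s+rx_s^\top u|>\eta_{\max}$, so no cut has occurred by time $t$. Every round with $|x_s^\top u|\ge3\cdot2^{-k}$ is active, so there are at most $m_k$ such rounds. Since $\beta<2$,
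$$\lambda_{\min}(V_t)\le\sum_{s\le t}(x_s^\top u)^2\le36\sum_{k\ge1}4^{-k}m_k\le\frac{C_\beta\,(d+\log(1/\delta))}{c_0r^\beta}.\qquad∎$$
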